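# Optimal coresets for entropic optimal transport via local moment matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far a probability measure on the unit ball of $\mathbb R^d$ can be compressed if its entropic transport cost to every other measure on the ball must be preserved up to an error $\delta$. For fixed $d$ and every regularization $\varepsilon\le1$, we show that the optimal number of weighted points is
$$\min\big\{\delta^{-d/2},\ \varepsilon^{-d/2}(\varepsilon/\delta)^{2d/(d+3)},\ \varepsilon^{-d}\big\}$$
up to powers of $\log(1/\delta)$. Up to the same factors, any data structure for this task needs as many bits. The result also gives the size of a coreset for the log-likelihood of all Gaussian location mixtures. At high accuracy we determine the optimal size up to constants, both for this guarantee and for approximation in Sinkhorn divergence.

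## 1 Introduction

Entropic optimal transport (EOT) is a standard loss for fitting a distribution to data (Cuturi, 2013). Let $B$ be the closed unit ball of $\mathbb R^d$ and $\mathcal P$ the set of probability measures on $B$. For $\mu,\nu\in\mathcal P$ and $\varepsilon>0$, the EOT cost is
$$\mathrm{OT}_\varepsilon(\mu,\nu):=\min_{\pi\in\Pi(\mu,\nu)}\int\tfrac12\|x-y\|^2\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu),\tag{1.1}$$
where $\Pi(\mu,\nu)$ is the set of couplings. Its debiased version is the Sinkhorn divergence
$$\mathsf S_\varepsilon(\mu,\nu):=\mathrm{OT}_\varepsilon(\mu,\nu)-\tfrac12\mathrm{OT}_\varepsilon(\mu,\mu)-\tfrac12\mathrm{OT}_\varepsilon(\nu,\nu).$$

In generative modeling and in barycenter problems, one data distribution $\mu$ is compared with many candidates $\nu$. It is then useful to replace $\mu$ by a small weighted subset $\mu'$. The resulting error is
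$$\Delta_\varepsilon(\mu,\mu'):=\sup_{\nu\in\mathcal P}\big|\mathrm{OT}_\varepsilon(\mu,\nu)-\mathrm{OT}_\varepsilon(\mu',\nu)\big|.$$
We call $\mu'\in\mathcal P$ a *$\delta$-coreset* if it is carried by finitely many points of $\operatorname{supp}\mu$ and $\Delta_\varepsilon(\mu,\mu')\le\delta$. A minimizer of $\mathrm{OT}_\varepsilon(\mu',\cdot)$ over any model class in $\mathcal P$ is then $2\delta$-optimal for $\mu$.

How small can a coreset be? Quantization gives $O(\delta^{-d})$ points and makes no use of the regularization. Independent sampling does benefit from it, but in general needs order $\delta^{-2}$ points at least. Kokot and Luedtke (2025) obtained polylogarithmic sizes for fixed $\varepsilon$, under the weaker requirement that $\mathsf S_\varepsilon(\mu,\mu')$ be small. To our knowledge, the optimal size and its dependence on $\varepsilon$ have remained open for both requirements.

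In this paper, we determine the optimal coreset size for all $\varepsilon\le1$ and all small $\delta$. An EOT potential is a quadratic minus the logarithm of a Laplace transform. This logarithm is convex, and it is exponentially close to polynomials wherever it is within $\varepsilon$ of an affine function. Matching moments on small cells therefore removes the error everywhere except near its sharp bends. The main work is to bound the complexity of those bends for an arbitrary $\mu$.

**Contributions.**

- We find the optimal coreset size up to logarithmic factors. It has three regimes, with transitions at $\delta=\varepsilon$ and $\delta=\varepsilon^{(d+7)/4}$. No regularity of $\mu$ or $\nu$ is assumed.
- We prove the matching lower bound for arbitrary encodings of $\mu$. Weighted subsets are thus optimal among all summaries, up to logarithmic factors.
- At high accuracy we find the optimal size up to constants for both requirements. For fixed $\varepsilon$ the two answers are $\log^d(1/\delta)$ and $(\log(1/\delta)/\log\log(1/\delta))^d$. When $\delta$ is a fixed large power of $\varepsilon$, the first size has the order of the square of the second.

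### 1.1 Related work

**Sample complexity of EOT.** For independent samples and fixed $\nu$, Genevay et al. (2019), Mena and Niles-Weed (2019) and Chizat et al. (2020) proved errors of order $n^{-1/2}$, the last with prefactor $\varepsilon^{-\lfloor d/2\rfloor}$. Refinements include Stromme (2023), Groppe and Hundrieser (2024) and González-Sanz et al. (2026). The central limit theorem rules out a faster rate in $n$ for such samples.

**Coresets for transport and for mixtures.** Claici et al. (2018) build coresets by quantization. Kokot and Luedtke (2025) reduce compression in Sinkhorn divergence to kernel quadrature by a second-order expansion, and give an efficient algorithm. Yin et al. (2026) and Hajal et al. (2026) develop selection algorithms based on entropic losses. The coresets of Lucic et al. (2018) for Gaussian mixtures allow general covariances, but their size grows with the number of components. The link between EOT and mixture likelihoods is due to Rigollet and Weed (2018).

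**Approximation of Gaussian convolutions.** Belomestny et al. (2026) bound the approximation error of an estimator by observing that a transformed Schrödinger potential is a Gaussian convolution, with a super-geometrically convergent expansion. We use this observation in the upper bound for the Sinkhorn divergence. For $d=1$, our rate for that problem has the same form as the best approximation rate by finite Gaussian mixtures found by Ma et al. (2025).

**Discrepancy and convex geometry.** The exponent $2d/(d+3)$ is known from the approximation of zonoids and shallow ReLU networks (Bourgain et al., 1989; Matoušek, 1996; Siegel, 2025) and from sketches of the hinge loss (Li et al., 2023). There the test functions have $d+1$ parameters, whereas ours form an infinite-dimensional class.

Several of our tools are borrowed. Sparsification by repeated reweighting appears in Matoušek (1996) and Reis and Rothvoss (2020). Lemma B.1 is an analogue for convex functions of the low-crossing matchings of Chazelle and Welzl (1989), and uses the parametrization of Minty (1962). Lemma A.2 is a functional version of the count of Macbeath regions by volume in Arya et al. (2022). We prove it with the gradient-map argument of Klartag (2006). Averaging Fourier transforms over rotations is a classical method in discrepancy theory (Beck and Chen, 1987).

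**Notations.** Constants $c,C>0$ depend only on $d$ and may change from line to line. The same applies to $\lesssim$ and $\asymp$. We write $L:=\log(1/\delta)$ and $q(z):=e^{-\|z\|^2/(2\varepsilon)}$. The volume of a set $A$ is $|A|$. For a signed measure $\sigma$, we let $\|\sigma\|_1$ be the mass of $|\sigma|$ and put $\widehat\sigma(\omega):=\int e^{-i\omega\cdot x}d\sigma(x)$.

## 2 Reduction to log-Laplace transforms

We recall EOT duality (see Feydy et al., 2019). For continuous $f,g$ on $B$,
$$\mathrm{OT}_\varepsilon(\mu,\nu)\ge\int f\,d\mu+\int g\,d\nu+\varepsilon-\varepsilon\iint e^{(f(x)+g(y))/\varepsilon}q(x-y)\,d\mu(x)\,d\nu(y).\tag{2.1}$$
Equality holds if the measure in the double integral has marginals $\mu$ and $\nu$. Such a pair exists and can be chosen so that
$$e^{-f/\varepsilon}=q*(e^{g/\varepsilon}\nu)\quad\text{everywhere on }B.\tag{2.2}$$
If $\mu=\nu$, one can take $f=g$, and we call $f$ the symmetric potential. By (2.2), $f$ differs by a constant from one of the functions
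$$f_\beta:=-\varepsilon\log(q*\beta),\qquad\beta\in\mathcal P.$$

**Lemma 2.1.** *For all $\mu,\mu'\in\mathcal P$,*
$$\sup_{\nu\in\mathcal P}\big[\mathrm{OT}_\varepsilon(\mu',\nu)-\mathrm{OT}_\varepsilon(\mu,\nu)\big]=\sup_{\beta\in\mathcal P}\int f_\beta\,d(\mu'-\mu).$$
*In particular, $\Delta_\varepsilon(\mu,\mu')=\sup_\beta|\int f_\beta\,d(\mu-\mu')|$.*

*Proof.* Let $(f,g)$ be optimal for $(\mu,\nu)$ and satisfy (2.2). Inserting it in (2.1) for $(\mu',\nu)$ gives
$$\mathrm{OT}_\varepsilon(\mu',\nu)-\mathrm{OT}_\varepsilon(\mu,\nu)\ge\int f\,d(\mu'-\mu).\tag{2.3}$$
Exchanging $\mu$ and $\mu'$ proves "$\le$". Conversely, fix $\beta$. The measure $e^{f_\beta(x)/\varepsilon}q(x-y)\mu(dx)\beta(dy)$ has first marginal $\mu$. Its second marginal has the form $\nu=e^{-g/\varepsilon}\beta$ with $g$ continuous. So $(f_\beta,g)$ is optimal for $(\mu,\nu)$ and satisfies (2.2), and (2.3) proves "$\ge$". ∎

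Up to additive constants, the functions $f_\beta$ are exactly the functions $\|x\|^2/2-\varphi$ with $\varphi$ in
$$\Phi_\varepsilon:=\Big\{x\mapsto\varepsilon\log\int e^{x\cdot y/\varepsilon}\,d\beta(y):\ \beta\in\mathcal P\Big\}.$$
Each $\varphi\in\Phi_\varepsilon$ is smooth, convex and $1$-Lipschitz on $\mathbb R^d$, with $\varphi(0)=0$. The class contains the zero function. On $B$, each $f_\beta$ is $2$-Lipschitz and takes values in $[0,2]$. Hence
$$\Big|\int(\varphi-\varphi')\,d(\mu-\mu')\Big|\le2\Delta_\varepsilon(\mu,\mu'),\qquad\varphi,\varphi'\in\Phi_\varepsilon,\tag{2.4}$$
$$\Delta_\varepsilon(\mu,\mu')\le2\min\{\|\mu-\mu'\|_1,\ W_1(\mu,\mu')\}.\tag{2.5}$$
Replacing $\beta$ by the law of the average of $m$ independent draws from $\beta$ shows that $\Phi_{m\varepsilon}\subseteq\Phi_\varepsilon$. Therefore
$$\Delta_{m\varepsilon}\le\Delta_\varepsilon,\qquad m\in\mathbb N.\tag{2.6}$$

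We also use the Richter–Tchakaloff theorem (see Bayer and Teichmann, 2006). Given $\mu\in\mathcal P$ and $m$ bounded measurable functions, some probability measure on at most $m+1$ points of $\operatorname{supp}\mu$ gives them the same integrals as $\mu$.

## 3 Main results

We consider three worst-case measures of size.

- **(K)** $K(\varepsilon,\delta)$ is the least $k$ such that every $\mu\in\mathcal P$ has a $\delta$-coreset with at most $k$ atoms.
- **(H)** $H(\varepsilon,\delta)$ is the least $b$ for which there are maps $\mathrm{enc}:\mathcal P\to\{0,1\}^b$ and $\mathrm{dec}:\{0,1\}^b\times\mathcal P\to\mathbb R$ with $|\mathrm{dec}(\mathrm{enc}(\mu),\nu)-\mathrm{OT}_\varepsilon(\mu,\nu)|\le\delta$ for all $\mu,\nu$.
- **(S)** $K_{\mathsf S}(\varepsilon,\delta)$ is defined like $K$, with the requirement $\mathsf S_\varepsilon(\mu,\mu')\le\delta$.

**Theorem 3.1.** *There are $C,\delta_0>0$, depending only on $d$, such that for all $\varepsilon\in(0,1]$ and $\delta\in(0,\delta_0]$, both $K(\varepsilon,\delta)$ and $H(\varepsilon,\delta)$ lie between $L^{-C}R(\varepsilon,\delta)$ and $L^{C}R(\varepsilon,\delta)$, where*
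$$R(\varepsilon,\delta):=\begin{cases}\delta^{-d/2},&\delta\ge\varepsilon,\\ \varepsilon^{-d/2}(\varepsilon/\delta)^{2d/(d+3)},&\varepsilon^{(d+7)/4}\le\delta\le\varepsilon,\\ \varepsilon^{-d},&\delta\le\varepsilon^{(d+7)/4}.\end{cases}$$

Note that $R$ is the minimum of the three expressions. For example, if $d=2$ and $\delta=\varepsilon^2$, the optimal size is $\varepsilon^{-9/5}$ up to logarithms. The quantization bound is $\varepsilon^{-4}$ in this case.

By Lemma 2.1, $K(\varepsilon,\varepsilon\eta)$ is also the number of weighted data points needed to preserve, up to $\eta$, the average log-likelihood of every mixture $\beta*\mathcal N(0,\varepsilon I)$ with $\beta\in\mathcal P$. Moreover, $\mathrm{OT}_\varepsilon\to W_2^2/2$ uniformly on $\mathcal P\times\mathcal P$ as $\varepsilon\to0$ (Genevay et al., 2019). So the optimal size for $W_2^2$ is $\delta^{-d/2}$, up to logarithms, in every dimension.

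*Sketch of proof.* The complete argument is in Appendices A, B and C.1. The upper bound repeatedly perturbs the weights of $n$ atoms. Let $h$ be of order $n^{-1/d}$, and ignore logarithms.

**Step 1.** We arrange the atoms in small random groups, each inside a cube of side $h$. Every convex $1$-Lipschitz function is then, on average, within $h^2$ of an affine function on a group. The perturbation is Gaussian and annihilates polynomials on each cube. Its value on the difference of two such functions at uniform distance $s$ has variance at most $sh^2/n$.

**Step 2.** Consider the points where a convex function bends by more than $s$ over a distance of order $h$. They can be covered by $O(hs^{-(d+1)/2})$ ellipsoids, on each of which the function is within $s$ of an affine one. In a chaining argument, level $s$ therefore costs $n^{-1/2}h^{3/2}s^{-(d-1)/4}$. Analyticity allows the chain to stop at $s=\max\{\varepsilon,h^2\}$.

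**Step 3.** For the lower bound we use potentials of curvature $\varepsilon/h^2$ across a thin slab. They detect the mass of tilted boxes of size $h\times\sqrt\varepsilon\times\dots\times\sqrt\varepsilon$. These boxes distinguish $\exp(ch^{-d})$ densities, with a margin that matches Step 2. ∎

### 3.1 High accuracy

When $\delta$ is below a power of $\varepsilon$, the logarithmic factors can be identified as well.

**Theorem 3.2.** *There is $C_*$, depending only on $d$, such that for all $\varepsilon\in(0,1]$ and $\delta\le(\varepsilon/2)^{C_*}$,*
$$K(\varepsilon,\delta)\asymp\Big(\frac L\varepsilon\Big)^d,\qquad K_{\mathsf S}(\varepsilon,\delta)\asymp\Big(\frac{L}{\log(1+\sqrt{\varepsilon L})}\Big)^d.$$

*Proof.* The lower bounds are Propositions C.3 and C.4.

For the upper bound on $K$, cover $B$ by $O(\varepsilon^{-d})$ disjoint cubes of diameter $\varepsilon/12$. Apply Lemma A.1(ii) with $M=(\varepsilon/2)B$. On each cube, every $f_\beta$ is within $2^{-p}$ of a polynomial of degree at most $p$, for any $p\ge2$. Match all moments of degree at most $p=\lceil\log_2(2/\delta)\rceil$ on each cube. This gives
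$$K(\varepsilon,\delta)\lesssim(L/\varepsilon)^d\qquad\text{for all }\delta\le1/2.\tag{3.1}$$

We turn to $K_{\mathsf S}$. Let $f$ be the symmetric potential of $\mu$, and put $a=e^{f/\varepsilon}$ and $A=\int a\,d\mu$. Then $a\cdot(q*(a\mu))=1$ on $B$. Split $B$ into $O(\varepsilon^{-d/2})$ sets $Q$ of diameter at most $\sqrt\varepsilon$. Integrating the last identity against $\mu$ gives $1\ge e^{-1/2}\sum_Q(\int_Qa\,d\mu)^2$. By Cauchy–Schwarz, $A^2\lesssim\varepsilon^{-d/2}$.

Set $\tau=\varepsilon L$, $j=\lceil8L/\log(e+\tau)\rceil$ and $\ell^2=c_1\min\{1,\tau\}$. Since $q$ is the characteristic function of $\mathcal N(0,I/\varepsilon)$, its $j$-th directional derivatives are bounded by $(j/\varepsilon)^{j/2}$. On a cube of side $\ell$, the Taylor polynomial of $q(x-\cdot)$ of degree $j-1$ thus has error at most
$$\Big(\frac{e^2d\,\ell^2}{\varepsilon j}\Big)^{j/2}\le(e+\tau)^{-j/4}\le\delta^2,$$
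provided that $c_1$ is small.

Choose $\mu'$ so that $a\mu'$ and $a\mu$ have the same moments of degree less than $j$ on each cube of a grid of side $\ell$. This takes $O((j/\ell)^d)$ atoms, and $j/\ell\asymp L/\log(1+\sqrt\tau)$. The function $r=a\cdot(q*(a\mu'))$ satisfies $|r-1|\le2A\delta^2a$. Hence $\int|r-1|\,d\mu$ and $\int|r-1|\,d\mu'$ are both at most $\eta:=2A^2\delta^2$.

The measure $a(x)a(y)q(x-y)\mu(dx)\mu'(dy)$ couples $r\mu$ and $\mu'$. Its objective value in (1.1) is
$$\int fr\,d\mu+\int f\,d\mu'-\varepsilon\int r\log r\,d\mu,$$
and the last integral is nonnegative. Using (2.5) and $|\int f(r-1)\,d\mu|\le2\eta$, we get
$$\mathrm{OT}_\varepsilon(\mu,\mu')\le\int f\,d\mu+\int f\,d\mu'+4\eta.$$
Also $\mathrm{OT}_\varepsilon(\mu,\mu)=2\int f\,d\mu$, and (2.1) gives $\mathrm{OT}_\varepsilon(\mu',\mu')\ge2\int f\,d\mu'-\varepsilon\eta$. Therefore $\mathsf S_\varepsilon(\mu,\mu')\le5\eta\lesssim\varepsilon^{-d/2}\delta^2$. This is at most $\delta$ when $C_*$ is large. ∎

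**Remark 3.3.** The bounds on $K$ and $H$ remain true if $\mathrm{OT}_\varepsilon(\cdot,\nu)$ is replaced by $\mathsf S_\varepsilon(\cdot,\nu)$ in their definitions. The corresponding distance is at most $2\Delta_\varepsilon$. It also satisfies (2.4), by Lemma 2.1, because the debiasing terms that do not cancel are independent of $\nu$. Our lower bounds on distances use only (2.4).

## 4 Conclusion

We determined how many weighted points, and how many bits, are needed to preserve all entropic transport costs from a measure on a ball. Regularization starts to reduce this number once $\delta$ falls below $\varepsilon$ (below $\varepsilon^2$ when $d=1$). The dependence on $\delta$ becomes logarithmic only below $\varepsilon^{(d+7)/4}$. We have not determined the logarithmic factors in Theorem 3.1 or the dependence of the constants on $d$. In the first two regimes our construction is an existence proof, and a fast algorithm attaining these sizes remains to be found.

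## A Properties of log-Laplace transforms

For a function $\varphi$ write $D_\varphi(x,z):=\varphi(x+z)+\varphi(x-z)-2\varphi(x)$. If $\varphi\in\Phi_\varepsilon$, then $0\le D_\varphi(x,z)\le2\|z\|$.

**Lemma A.1** (Local polynomial approximation). *Let $\varphi\in\Phi_\varepsilon$, and let $M$ be a symmetric convex set on which $D_\varphi(x,\cdot)\le s$.*

*(i) On $x+M$, the function $\varphi$ is within $s$ of its tangent plane at $x$.*

*(ii) If $s\le\varepsilon$, then on $x+M/6$ it is within $2^{-p}\varepsilon$ of its Taylor polynomial at $x$ of degree $p\ge1$.*

*Proof.* The gaps between $\varphi$ and the tangent plane at $x+z$ and $x-z$ are nonnegative, and their sum is $D_\varphi(x,z)$. This proves (i).

For (ii), fix $z\in M$. Let $Y$ have law proportional to $e^{x\cdot y/\varepsilon}\beta(dy)$, and put $V=z\cdot(Y-\mathbb EY)/\varepsilon$. Then
$$\varphi(x+\zeta z)-\varphi(x)-\zeta\,\nabla\varphi(x)\cdot z=\varepsilon\log\mathbb Ee^{\zeta V}.$$
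The numbers $\mathbb Ee^{V}$ and $\mathbb Ee^{-V}$ are at least $1$, and their product is at most $e$. So their sum, and hence $\mathbb Ee^{|V|}$, is at most $1+e$. For complex $|\zeta|\le1/3$,
$$|\mathbb Ee^{\zeta V}-1|\le|\zeta|^2\,\mathbb E(e^{|V|}-1)\le e/9<1/3.$$
The logarithm is thus analytic and bounded by $1$ on this disc, and its $j$-th Taylor coefficient is at most $3^j$ in modulus. Summing over $j>p$ at $\zeta=1/6$ proves (ii). ∎

**Lemma A.2** (Covering the bends). *Let $\varphi\in\Phi_\varepsilon$, $r>0$ and $s\in(0,1]$. Let $W\subset B$ be a finite set such that $\max_{\|z\|\le r}D_\varphi(x,z)>s$ for every $x\in W$. Then $W$ is covered by at most $Crs^{-(d+1)/2}$ sets $x_a+E_a/6$, where $E_a$ is a centered ellipsoid on which $D_\varphi(x_a,\cdot)\le s$.*

*Proof.* Put $\psi=(\varphi+\|\cdot\|^2/2)/s$ and $M(x)=\{z:D_\psi(x,z)\le1\}$. Since $D_\psi=(D_\varphi+\|z\|^2)/s$, this is a symmetric convex body in $\sqrt s\,B$, and $D_\varphi(x,\cdot)\le s$ on it. For $x\in W$ it does not contain $rB$, so it lies in a slab of width $2r$. Hence
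$$|M(x)|\lesssim rs^{(d-1)/2},\qquad x\in W.\tag{A.1}$$

**Step 1.** We show that
$$x'\in x+M(x)/16\quad\Longrightarrow\quad M(x)/4\subseteq M(x')\subseteq4M(x).\tag{A.2}$$
Subtract from $\psi$ its tangent plane at $x$. The result is nonnegative and at most $1$ on $x+M(x)$. By convexity it is at most $1/2$ on $x+M(x)/2$. So $x'\in x+M(x)/4$ implies $M(x)/4\subseteq M(x')$. If moreover $x'-x\in M(x)/16$, then $x\in x'+M(x')/4$, and the same implication gives the second inclusion.

**Step 2.** We show that
$$\int_{2B}|M(x)|^{-2}\,dx\lesssim s^{-d}.\tag{A.3}$$
The convex conjugate $\psi^*$ is smooth, and $\nabla\psi^*$ is the inverse of $\nabla\psi$. Therefore $\|\nabla\psi^*(y)-sy\|\le1$. Define
$$\Psi(x)=\log\int e^{x\cdot y-\psi^*(y)}\,dy,\qquad b_x(y)=\psi(x)+\psi^*(y)-x\cdot y\ge0.$$
If $Y$ has density proportional to $e^{-b_x}$, then $\nabla\Psi(x)=\mathbb EY$ and $\nabla^2\Psi(x)=\operatorname{Cov}Y$. Integration by parts gives $\mathbb E\nabla\psi^*(Y)=x$, so $\|s\nabla\Psi(x)-x\|\le1$. Thus $\nabla\Psi$ maps $2B$ injectively into $(3/s)B$, and
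$$\int_{2B}\det\nabla^2\Psi\lesssim s^{-d}.$$

Let $Q=\{b_x\le1\}$. The density of $Y$ is at most $e/|Q|$, so its entropy is at least $\log(|Q|/e)$. Since Gaussians maximize entropy for a given covariance, $\det\nabla^2\Psi(x)\gtrsim|Q|^2$. It remains to prove $|Q|\gtrsim1/|M(x)|$.

Take $v$ in the polar body $M(x)^\circ$, and let $z$ maximize $v\cdot z-D_\psi(x,z)$. The maximum is at most $1$. Indeed, $v\cdot z\le1$ on $M(x)$, while $v\cdot z\le t\le D_\psi(x,z)$ on the boundary of $tM(x)$ for $t\ge1$. With $y_\pm=\nabla\psi(x\pm z)$, stationarity gives $v=y_+-y_-$, and
$$b_x(y_+)+b_x(y_-)=v\cdot z-D_\psi(x,z)\le1.$$
Hence $M(x)^\circ\subseteq Q-Q$. The Rogers–Shephard inequality gives $|Q-Q|\le4^d|Q|$. By John's theorem, each symmetric convex body $M$ satisfies $E\subseteq M\subseteq\sqrt d\,E$ for a centered ellipsoid $E$, and so $|M||M^\circ|\gtrsim1$. This proves (A.3).

**Step 3.** Let $\tau=1/(102\sqrt d)$. Choose a maximal family of points $x_a\in W$ for which the sets $x_a+\tau M(x_a)$ are disjoint. For any $x\in W$, the set $x+\tau M(x)$ meets one of them. Applying (A.2) at a common point gives $M(x)\subseteq16M(x_a)$. Therefore
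$$x\in x_a+17\tau M(x_a)\subseteq x_a+E_a/6,$$
where $E_a$ is the John ellipsoid of $M(x_a)$.

Each set $x_a+\tau M(x_a)$ lies in $2B$. By (A.2), it contributes at least $c/|M(x_a)|$ to the integral in (A.3). By (A.1), there are at most $Crs^{(d-1)/2}s^{-d}$ such sets. ∎

## B Construction of the coreset

Fix distinct points $x_1,\dots,x_n\in B$ and an integer $t\ge1$. Put $h=C_0(t/n)^{1/d}$ for a large constant $C_0$, and assume $h\le1$. A *cell* is a half-open cube of the grid $h\mathbb Z^d$. A *group* is a set of $t$ indices whose points lie in one cell.

Let $\mathcal C\supset\Phi_\varepsilon$ be the convex set of all differentiable, convex, $1$-Lipschitz functions. For $\varphi\in\mathcal C$ and a group $G$, define
$$J_\varphi(G)=\sum_{i,j\in G}(\nabla\varphi(x_i)-\nabla\varphi(x_j))\cdot(x_i-x_j).$$
All terms are nonnegative. On the points of $G$, the function $\varphi$ is within $J_\varphi(G)$ of its tangent plane at any one of them.

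**Lemma B.1.** *There are numbers $\lambda_G\ge0$, indexed by the groups, such that*
$$\sum_{G\ni i}\lambda_G\le1\ \text{ for all }i,\qquad\sum_G\lambda_G\ge\frac n{2t},\qquad\sum_G\lambda_GJ_\varphi(G)\le dnth^2\ \text{ for all }\varphi\in\mathcal C.$$

*Proof.* Call a family of disjoint groups a *packing* if it covers at least $n/2$ indices.

Fix $\varphi\in\mathcal C$ and put $y_i=x_i+\nabla\varphi(x_i)\in2B$. Then
$$\|y_i-y_j\|^2\ge\|x_i-x_j\|^2+2(\nabla\varphi(x_i)-\nabla\varphi(x_j))\cdot(x_i-x_j).$$
Classify the indices by the cell of $y_i$ and the cell of $x_i$. The first takes $O(h^{-d})$ values. Given the first, the second takes $O(1)$ values, by the last display. For large $C_0$ there are thus at most $n/(2t)$ classes. Cut each class into groups, discarding fewer than $t$ indices. This gives a packing in which every group has $J_\varphi(G)\le dt^2h^2$. The total of $J_\varphi$ over this packing is at most $\Gamma:=dnth^2$.

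Now associate with each $\varphi\in\mathcal C$ the vector of these totals over the finitely many packings. Since $J_\varphi$ is linear in $\varphi$, these vectors form a convex set. It is disjoint from the open convex set where all coordinates exceed $\Gamma$. A separating functional has nonnegative coefficients. After normalization it defines a random packing whose expected total is at most $\Gamma$ for every $\varphi$. Let $\lambda_G$ be the probability that this packing contains $G$. ∎

Define
$$\rho(n):=n^{-\frac{d+3}{2d}}\max\{\varepsilon,n^{-2/d}\}^{-\frac{d-1}4}=\min\big\{n^{-2/d},\ \varepsilon^{-\frac{d-1}4}n^{-\frac{d+3}{2d}}\big\}.$$

**Proposition B.2.** *Let $n\ge n_0(d)$ and $w_1,\dots,w_n\in(0,1/n]$. There is $u\in[-1/2,1/2]^n$ such that $\sum_iu_iw_iP(x_i)=0$ for all polynomials $P$ of degree at most $2$, and*
$$\sum_iu_i^2\ge\frac n{\log^Cn},\qquad\sup_{\varphi\in\Phi_\varepsilon}\Big|\sum_iu_iw_i\varphi(x_i)\Big|\le\rho(n)\log^Cn.$$

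*Proof.* In this proof $\lessapprox$ hides factors $\log^Cn$. Take
$$p=\lceil2\log_2n\rceil,\qquad t=\binom{p+d}d+1,\qquad r=6\sqrt d\,h,$$
and let $n_0$ be so large that $2r\le1$. Let $\mathcal V$ be the space of functions on $\{x_1,\dots,x_n\}$ that agree on each cell with a polynomial of degree at most $p$. Distances to $\mathcal V$ are taken in the maximum norm.

**Step 1: a Gaussian perturbation.** For each group $G$, choose a Euclidean unit vector $v^G\in\mathbb R^n$ supported on $G$ such that
$$\ell_G(F):=\sum_iv_i^Gw_iF(x_i)$$
vanishes on $\mathcal V$. This is possible because there are $t$ unknowns and $t-1$ constraints. We have
$$|\ell_G(F)|\le\frac{\sqrt t}n\operatorname{dist}(F,\mathcal V),\qquad\sum_G\lambda_G|\ell_G(\varphi)|\le\frac{\sqrt t}n\sum_G\lambda_GJ_\varphi(G)\lessapprox h^2\quad(\varphi\in\mathcal C).\tag{B.1}$$
Let $g_G$ be independent standard normal variables, and set
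$$Z=\sum_G\sqrt{\lambda_G}\,g_Gv^G,\qquad X(F)=\sum_iZ_iw_iF(x_i).$$
Then $X$ vanishes on $\mathcal V$, and $\operatorname{Var}X(F)=\sum_G\lambda_G\ell_G(F)^2$. By Lemma B.1, $\operatorname{Var}Z_i\le1$ and $\mathbb E\|Z\|^2\ge n/(2t)$. In particular, $\mathbb E\|Z\|_\infty\lesssim\sqrt{\log n}$.

**Step 2: approximation at each level.** Put $s_j=2^j\max\{\varepsilon,h^2\}$, and let $m\ge0$ be the first index with $s_m\ge2r$. Then $m\lesssim\log n$. Set $\eta_j=s_j$, except that $\eta_0=n^{-2}$ if $\varepsilon\ge h^2$. In all cases $n^{-2}\le\eta_j\le s_j$. Lemma A.1 gives the following property.

> (P) If $D_\varphi(x,\cdot)\le s_j$ on a symmetric convex set $M$, then on $x+M/6$ the function $\varphi$ is within $\eta_j$ of a polynomial of degree at most $p$.

Fix $j<m$ and $\varphi\in\Phi_\varepsilon$. Let $W$ be the set of points $x_i$ with $\max_{\|z\|\le r}D_\varphi(x_i,z)>s_j$. Cover $W$ as in Lemma A.2, and let $T_a$ be the set of all points $x_i$ in the $a$-th covering ellipsoid.

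For each subset $T$ of the points, fix an $\eta_j$-net of the restrictions to $T$ of polynomials of degree at most $p$ that are bounded by $2$ on $T$. These restrictions form a ball in a space of dimension less than $t$, so $(5n^2)^t$ net elements suffice. By (P) and $|\varphi|\le1$ on $B$, some net element is within $2\eta_j$ of $\varphi$ on $T_a$. The *record* of $\varphi$ is the list of the sets $T_a$ and of these net elements.

Ellipsoids are defined by quadratic inequalities, so by Sauer's lemma they cut out at most $n^C$ subsets of the points. Consequently,
$$\log(2\cdot\#\{\text{records at level }j\})\lessapprox hs_j^{-(d+1)/2}.\tag{B.2}$$
Here we used that the right-hand side is at least $h/s_j\gtrsim1$.

For each record that occurs, fix one function $\bar\varphi\in\Phi_\varepsilon$ having it. Let $U$ be the union of the cells all of whose points $x_i$ lie in $\bigcup_aT_a$. Define $A_j\varphi=\bar\varphi\,\mathbf 1_U$, which depends only on the record of $\varphi$. Also define $A_m\varphi=0$. We claim that for $0\le j\le m$,
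$$\operatorname{dist}(\varphi-A_j\varphi,\mathcal V)\le4\eta_j,\qquad\sum_G\lambda_G|\ell_G(A_j\varphi)|\lessapprox h^2.\tag{B.3}$$

At the points $x_i\in U$ we have $|\varphi-\bar\varphi|\le4\eta_j$. Any other cell contains a point $x_i\notin W$ and lies in $x_i+rB/6$, so (P) applies on it. At level $m$, (P) applies on every cell, since $D_\varphi(x,z)\le2r\le s_m$ for $\|z\|\le r$. This proves the first bound. The second follows from (B.1), because $\ell_G(A_j\varphi)$ equals either $0$ or $\ell_G(\bar\varphi)$.

**Step 3: chaining.** For $j<m$ and $F=A_j\varphi-A_{j+1}\varphi$, (B.1) and (B.3) give
$$\operatorname{Var}X(F)\le\max_G|\ell_G(F)|\sum_G\lambda_G|\ell_G(F)|\lessapprox\frac{s_jh^2}n.$$
The number of such functions $F$ is controlled by (B.2) at levels $j$ and $j+1$. The bound on the maximum of finitely many Gaussian variables yields
$$\mathbb E\sup_\varphi|X(A_j\varphi-A_{j+1}\varphi)|\lessapprox n^{-1/2}h^{3/2}s_j^{-(d-1)/4}\lessapprox\rho(n).$$
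Further, $|X(\varphi-A_0\varphi)|\le4\eta_0\|Z\|_\infty$. If $\varepsilon\ge h^2$, then $\eta_0=n^{-2}\le\rho(n)$. Otherwise
$$\eta_0=h^2\lessapprox n^{-(d+3)/(2d)}h^{-(d-1)/2}\le\rho(n).$$
Summing over the levels gives $\mathbb E\sup_\varphi|X(\varphi)|\lessapprox\rho(n)$.

Since $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$, the Paley–Zygmund inequality shows that $\|Z\|^2\ge n/(4t)$ with probability at least $1/12$. By Markov's inequality, some outcome in this event also satisfies $\|Z\|_\infty\le C\sqrt{\log n}$ and $\sup_\varphi|X(\varphi)|\lessapprox\rho(n)$. Take $u=Z/(2C\sqrt{\log n})$. ∎

*Proof of the upper bounds in Theorem 3.1.* In view of (3.1), it suffices to find a coreset with at most
$$k=\big\lceil L^{C_1}\min\{\delta^{-d/2},\ \varepsilon^{-d/2}(\varepsilon/\delta)^{2d/(d+3)}\}\big\rceil$$
atoms, for a large constant $C_1$. Note that $\rho(k)\le L^{-cC_1}\delta$.

First move $\mu$ to a $\delta/8$-net of its support. This leaves $N\le(C/\delta)^d$ atoms and costs at most $\delta/4$, by (2.5). Call an atom *live* if its weight exceeds $\tau:=\delta/(16N)$.

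While the number $n'$ of live atoms exceeds $k$, do the following. Take the $n=\lfloor n'/2\rfloor$ lightest live atoms, whose weights are at most $1/n$. Obtain $u$ from Proposition B.2, change its sign if necessary so that $\sum_iu_i\le0$, and replace $w_i$ by $w_i(1+u_i)$. The total mass and the integral of $\|x\|^2$ are preserved. By Lemma 2.1, the step moves the measure by at most $L^C\rho(k)$ in $\Delta_\varepsilon$.

To count the steps, consider $\Theta=\sum_{i\text{ live}}\log(2w_i/\tau)$. We have $\log(1+u)\le u-u^2/4$ for $|u|\le1/2$. An atom that has just ceased to be live has weight above $\tau/2$, so dropping its term decreases $\Theta$ further. Each step thus lowers $\Theta$ by at least $nL^{-C}$. Since $\Theta\lesssim nL$, it multiplies $\Theta$ by at most $1-L^{-C}$. Initially $\Theta\lesssim NL$, and $\Theta\ge\log2$ while a live atom remains. So there are at most $L^C$ steps. Their total cost is at most $\delta/2$ when $C_1$ is large.

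Finally, move the mass of the atoms that are not live, which is at most $\delta/16$, to one live atom. This costs at most $\delta/4$ and proves the bound on $K$.

To bound $H$, take a $\delta$-coreset with $k$ atoms. Move the atoms to a fixed $\delta/4$-net of $B$, and round the weights to multiples of $1/m$, where $m=\lceil4k/\delta\rceil$, preserving their sum. By (2.5) this costs at most $\delta$. There are at most $(C/\delta)^{dk}\binom{m+k}k\le(C/\delta)^{(d+1)k}$ possible results. Hence
$$H(\varepsilon,2\delta)\lesssim L\,K(\varepsilon,\delta).\tag{B.4}$$
Since $R(\varepsilon,2\delta)\asymp R(\varepsilon,\delta)$, the bound on $H$ follows. ∎

## C Lower bounds

### C.1 Arbitrary encodings

**Proposition C.1.** *There are $\varepsilon_0,c_0\in(0,1/e)$ with the following property. If $\varepsilon\le\varepsilon_0$ and $1\le\lambda\le c_0/(\varepsilon\log(1/\varepsilon))$, then there are at least $\exp(c(\lambda/\varepsilon)^{d/2})$ measures in $\mathcal P$ whose pairwise distances satisfy*
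$$\Delta_\varepsilon\gtrsim\frac{\varepsilon\lambda^{-(d+3)/4}}{\log(1/\varepsilon)}.$$

*Proof.* Put $h=\sqrt{\varepsilon/\lambda}$ and $\kappa=\lambda^{-(d-1)/4}$. For a unit vector $\theta$, let $\Lambda=I+(\lambda-1)\theta\theta^\top$, and let $\gamma_\theta$ be the density of $\mathcal N(0,\varepsilon\Lambda^{-1})$.

**Step 1: test functions.** We show that for $\sigma=\mu-\mu'$ and every $\theta$,
$$\|\gamma_\theta*\sigma\|_{L^1(2B)}\lesssim\frac{\lambda\log(1/\varepsilon)}\varepsilon\,\Delta_\varepsilon(\mu,\mu')+\varepsilon^{d+1}.\tag{C.1}$$
Fix $x_0\in\mathbb R^d$ and let $P_x=\mathcal N(\Lambda(x-x_0),\varepsilon\Lambda)$. Then $P_x(dy)$ is proportional to $e^{x\cdot y/\varepsilon}P_0(dy)$. Let $b$ be measurable with $|b|\le\mathbf 1_{B/2}$, and write $P_xb=\int b\,dP_x$.

For $|\zeta|\le1/2$, let $\varphi_\zeta\in\Phi_\varepsilon$ correspond to $\beta\propto(1+\zeta b)\mathbf 1_BP_0$. Up to a constant,
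$$\varphi_\zeta-\varphi_0=\varepsilon\log(1+\zeta v),\qquad v(x):=P_xb/P_x(B)\in[-1,1].$$
By (2.4), the function $F(\zeta)=\int\log(1+\zeta v)\,d\sigma$ is bounded by $2\Delta_\varepsilon/\varepsilon$ on $[-1/2,1/2]$. On this interval it is within $2^{1-p}$ of its Taylor polynomial $T$ of degree $p$. Bernstein's inequality gives $|T'(0)|\le2p\max_{[-1/2,1/2]}|T|$. Taking $p$ to be a large multiple of $\log(1/\varepsilon)$, we obtain
$$\Big|\int v\,d\sigma\Big|\lesssim\frac{\log(1/\varepsilon)}\varepsilon\,\Delta_\varepsilon+\varepsilon^{d+2}.\tag{C.2}$$

Next we remove the denominator of $v$. We have
$$|v(x)-P_xb|\le\min\{P_x(B^c),\ P_x(B/2)/P_x(B)\}.$$
Let $m$ be the mean of $P_x$. If $\|m\|\le3/4$, the first term is at most $Ce^{-c/(\varepsilon\lambda)}$. Otherwise let $z=\Lambda m/(4\lambda\|m\|)$, so that $\|z\|\le1/4$. For $y\in B/2$, the log-ratio of the densities of $P_x$ at $y+z\in B$ and at $y$ equals
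$$\frac{m\cdot(m-y-z/2)}{4\varepsilon\lambda\|m\|}\ge\frac1{32\,\varepsilon\lambda}.$$
So the second term is at most $e^{-1/(32\varepsilon\lambda)}$. For small $c_0$ we conclude that $|v(x)-P_xb|\lesssim\varepsilon^{d+2}$ for all $x$. Thus (C.2) also holds for
$$\int P_xb\,d\sigma(x)=\int b(\Lambda(y-x_0))\,(\gamma_\theta*\sigma)(y)\,dy.$$
The supremum of this expression over $b$ is the $L^1$ norm of $\gamma_\theta*\sigma$ on the ellipsoid $x_0+\Lambda^{-1}B/2$. Since $O(\lambda)$ such ellipsoids cover $2B$ and $\lambda\le1/\varepsilon$, (C.1) follows.

**Step 2: a family of densities.** Fix a nonzero smooth function $\chi_0$ with compact support in $(0,1)^d$, scaled so that $\chi:=\partial_1^d\chi_0$ satisfies $|\chi|\le1$. Let $z_i+h[0,1)^d$, $1\le i\le n$, be the cubes of the grid $h\mathbb Z^d$ contained in $B$. Then $n\asymp h^{-d}$. For $\xi\in\mathbb R^n$ put
$$\chi_i=\chi\Big(\frac{\cdot-z_i}h\Big),\qquad\sigma_\xi=\sum_{i=1}^n\xi_i\chi_i,\qquad N(\xi)=\mathbb E_\theta\|\gamma_\theta*\sigma_\xi\|_{L^1(2B)},$$
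where $\theta$ is uniform on the sphere. The function $N$ is a seminorm. For $\xi\in\{\pm1\}^n$, let $\mu_\xi\in\mathcal P$ have density $(1+\sigma_\xi)/|B|$ on $B$.

Let $\alpha$ be the angle between $\omega$ and $\theta$. Then
$$|\widehat\gamma_\theta(\omega)|^2=\exp\big(-\|\omega\|^2(h^2\cos^2\alpha+\varepsilon\sin^2\alpha)\big),$$
and $\mathbb P(\sin\alpha\le s)\asymp s^{d-1}$ for $0<s\le1$. Hence
$$\mathbb E_\theta|\widehat\gamma_\theta(\omega)|^2\lesssim\kappa^2(h\|\omega\|)^{1-d}\ \text{ for all }\omega,\qquad\mathbb E_\theta|\widehat\gamma_\theta(\omega)|^2\gtrsim\kappa^2\ \text{ for }h\|\omega\|\le1.\tag{C.3}$$
Write $\sigma_\xi=h^d\partial_1^d\sigma_\xi^0$, where $\sigma_\xi^0$ is built in the same way from $\chi_0$. Apply Cauchy–Schwarz and Plancherel's identity, and split the frequencies at $h\|\omega\|=1$. The first bound in (C.3) gives
$$N(\xi)^2\lesssim\kappa^2\big(\|\sigma_\xi\|_{L^2}^2+\|\sigma_\xi^0\|_{L^2}^2\big)\lesssim\kappa^2\|\xi\|^2/n.\tag{C.4}$$

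We now bound $N$ from below on average. Let $V_\theta=\sum_i(\gamma_\theta*\chi_i)^2$. The functions $\chi_i$ have disjoint supports in $B$, so
$$V_\theta(x)\lesssim h^d\int_B\gamma_\theta(x-y)^2\,dy\lesssim\kappa^2\int_B\gamma_\theta(x-y)\,dy.$$
It follows that $V_\theta\lesssim\kappa^2$, and by Chebyshev's inequality that $\int_{(2B)^c}V_\theta\lesssim\varepsilon\kappa^2$. The entire function $\widehat\chi$ does not vanish identically on $B$. The second bound in (C.3) therefore gives $\mathbb E_\theta\int V_\theta\gtrsim nh^d\kappa^2\gtrsim\kappa^2$. For small $\varepsilon_0$ and uniform $\xi\in\{\pm1\}^n$, Khintchine's inequality yields
$$\mathbb EN(\xi)\gtrsim\mathbb E_\theta\int_{2B}\sqrt{V_\theta}\gtrsim\kappa^{-1}\,\mathbb E_\theta\int_{2B}V_\theta\gtrsim\kappa.$$

**Step 3: packing.** Let $\xi'$ be an independent copy of $\xi$. By Jensen's inequality, $\mathbb EN(\xi-\xi')\ge\mathbb EN(\xi)$. Talagrand's (1996) inequality states that a convex $\ell$-Lipschitz function of independent variables in $[-2,2]$ deviates from its mean by more than $s$ with probability at most $Ce^{-cs^2/\ell^2}$. Together with (C.4), it gives
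$$\mathbb P\big(N(\xi-\xi')\le c\kappa\big)\le Ce^{-c'n}.$$
For small $\varepsilon_0$, a union bound produces $\lceil e^{c'n/3}\rceil$ sign vectors whose pairwise differences satisfy $N>c\kappa$. Average (C.1) over $\theta$ for the corresponding measures $\mu_\xi$. Since $\kappa\ge\varepsilon^{(d-1)/4}$, the term $\varepsilon^{d+1}$ is negligible, and the claim follows. ∎

*Proof of the lower bounds in Theorem 3.1.* By (B.4) it suffices to consider $H$. Measures at distance greater than $2\delta$ must have different encodings. In particular $H\ge1$ for small $\delta$, which settles the case $\varepsilon>\varepsilon_0$. Decreasing $\varepsilon_0$ if necessary, we may assume that $c_0/(\varepsilon\log(1/\varepsilon))\ge1$ for all $\varepsilon\le\varepsilon_0$. Put $\delta'=\delta L^2$.

If $\delta'\le\varepsilon\le\varepsilon_0$, apply Proposition C.1 with
$$\lambda=\min\Big\{(\varepsilon/\delta')^{4/(d+3)},\ \frac{c_0}{\varepsilon\log(1/\varepsilon)}\Big\}.$$
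As $\log(1/\varepsilon)\le L$, the distances are at least $c\delta'/L>2\delta$. Therefore $H\gtrsim(\lambda/\varepsilon)^{d/2}\ge L^{-C}R(\varepsilon,\delta)$.

If $\varepsilon<\delta'$, choose an integer multiple $\varepsilon'\in[\delta',2\delta']$ of $\varepsilon$. Apply Proposition C.1 at $\varepsilon'$ with $\lambda=1$, and use (2.6). This gives $H\gtrsim(\delta')^{-d/2}\ge L^{-C}R(\varepsilon,\delta)$. ∎

### C.2 High accuracy

In this section $\delta\le(\varepsilon/2)^{C_*}$ with $C_*$ large, and $\mu_B$ is the uniform distribution on $B$. Both lower bounds are immediate if the number $k$ of atoms exceeds $(L/\varepsilon)^d$, so we assume that it does not. Any fixed power of $2kL/\varepsilon$ is then at most $\delta^{-1/8}$, provided that $C_*$ is large enough.

**Lemma C.2.** *Let $\alpha$ be a nonnegative measure on at most $k$ points, and let $\sigma=\mu_B-\alpha$. Then*
$$\int_{\|\omega\|\le Ck^{1/d}}|\widehat\sigma(\omega)|\,d\omega\gtrsim1.$$

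*Proof.* Let $g\ne0$ be a real Schwartz function with compactly supported Fourier transform. For a large constant $a$, the function $G_0(x)=(1-\|x\|^2)g(ax)^2$ has positive integral. It is nonpositive outside $B$, and $\widehat G_0$ has compact support.

Some ball $x_0+rB\subseteq B$ with $r=ck^{-1/d}$ contains no atom of $\alpha$. The function $G=G_0((\cdot-x_0)/r)$ satisfies $\int G\,d\alpha\le0$ and $\int G\,d\mu_B\gtrsim r^d$. Its Fourier transform is $O(r^d)$ and is supported in a ball of radius $C/r$. Fourier inversion finishes the proof. ∎

**Proposition C.3.** *If $\mu'\in\mathcal P$ is carried by $k$ points and $\Delta_\varepsilon(\mu_B,\mu')\le\delta$, then $k\gtrsim(L/\varepsilon)^d$.*

*Proof.* Let $\sigma=\mu_B-\mu'$. By Lemma C.2, there are a unit vector $\theta$ and $0<s\le Ck^{1/d}$ with $|\widehat\sigma(s\theta)|\gtrsim1/k$. Define
$$F(t)=\int\varepsilon\log\big(1+e^{(x\cdot\theta-t)/\varepsilon}\big)\,d\sigma(x).$$
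Up to a constant, the integrand belongs to $\Phi_\varepsilon$. So $|F|\le2\delta$, by (2.4). The function $F''$ is the convolution of the projection of $\sigma$ on $\theta$ with the logistic density of scale $\varepsilon$. Hence
$$|\widehat{F''}(s)|=\frac{\pi\varepsilon s}{\sinh(\pi\varepsilon s)}\,|\widehat\sigma(s\theta)|\gtrsim\frac{e^{-\pi\varepsilon s}}k,\qquad\int_{|t|>L+1}|F''|\le4\delta.$$
Insert a smooth cutoff that equals $1$ for $|t|\le L+1$ and vanishes for $|t|\ge L+2$. Two integrations by parts give $|\widehat{F''}(s)|\lesssim\delta L(1+s^2)$. Thus $e^{-C\varepsilon k^{1/d}}\le C\delta Lk^3\le\sqrt\delta$, which proves the claim. ∎

**Proposition C.4.** *There is $\mu\in\mathcal P$ such that every $\mu'\in\mathcal P$ carried by $k$ points with $\mathsf S_\varepsilon(\mu,\mu')\le\delta$ has $k^{1/d}\gtrsim L/\log(1+\sqrt{\varepsilon L})$.*

*Proof.* Write $\|\sigma\|_q^2=\iint q(x-y)\,d\sigma(x)\,d\sigma(y)$. Let $\alpha_0=\mu_B/\|\mu_B\|_q$ and $\mu=(q*\alpha_0)\,\alpha_0$. Then $\mu\in\mathcal P$, and its symmetric potential $f=-\varepsilon\log(q*\alpha_0)$ satisfies $e^{f/\varepsilon}\mu=\alpha_0$.

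Let $f'$ be the symmetric potential of $\mu'$, and put $\alpha_1=e^{f'/\varepsilon}\mu'$. Both $\alpha_0$ and $\alpha_1$ have norm $1$. Inserting $(f,f')$ in (2.1) gives the inequality of Feydy et al. (2019),
$$\mathsf S_\varepsilon(\mu,\mu')\ge\tfrac\varepsilon2\|\alpha_0-\alpha_1\|_q^2.$$
Put $\alpha=\|\mu_B\|_q\,\alpha_1$ and $\sigma=\mu_B-\alpha$. Since $\|\mu_B\|_q\le1$, we have $\|\sigma\|_q\le\sqrt{2\delta/\varepsilon}\le\delta^{1/4}$. Fourier inversion and the expansion of $e^{x\cdot y/\varepsilon}$ give two expressions for this norm:
$$\|\sigma\|_q^2=\Big(\frac\varepsilon{2\pi}\Big)^{d/2}\int|\widehat\sigma(\omega)|^2e^{-\varepsilon\|\omega\|^2/2}\,d\omega=\sum_{\gamma\in\mathbb N_0^d}\frac{\big(\int x^\gamma q(x)\,d\sigma\big)^2}{\gamma!\,\varepsilon^{|\gamma|}}.\tag{C.5}$$

The first expression, Lemma C.2 and Cauchy–Schwarz give
$$e^{-C\varepsilon k^{2/d}}\le C\sqrt k\,\varepsilon^{-d/4}\delta^{1/4}\le\delta^{1/8}.$$
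So $k^{1/d}\gtrsim\sqrt{L/\varepsilon}$, which is the claim when $\varepsilon L\le4$.

Suppose that $\varepsilon L>4$, and let $m=\lceil dk^{1/d}\rceil$. Since $\binom{m+d}d>k$, there is a polynomial $P$ of degree at most $m$ that vanishes at the atoms of $\alpha$ and satisfies $\int P^2d\mu_B=1$. Expanding $P$ in Legendre polynomials on a cube inscribed in $B$ shows that the absolute values of its monomial coefficients sum to at most $C^m$. The second expression in (C.5) then gives
$$e^{-1/(2\varepsilon)}\le\int P^2q\,d\sigma\le C^m(1+2m\varepsilon)^m\,\delta^{1/4}.$$
Hence $m\log(C(1+2m\varepsilon))\ge L/8$. If $m\le L$, this implies $m\gtrsim L/\log(1+\sqrt{\varepsilon L})$. If $m>L$, the same bound is immediate. ∎
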